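# From Spectator to Actor: Two Tasks Identify Latent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model supports planning only if it knows which changes in the world were chosen by the agent. Passive video does not reveal this, because under stochastic dynamics and a single policy, actions and noise are confounded. We prove that success labels remove the confounding. We work in the nonparametric model of Zheng et al. (2026), where actions are hidden and each task is a collider of the actions at several time steps. Under a completeness condition, and for almost all binary tasks with at least six steps each, a discrete action is identifiable if and only if its step serves at least two tasks. Two bits per trajectory can therefore determine the action set, the policy and the action-conditioned dynamics. The positive result extends to continuous actions of unknown dimension for topologically generic smooth tasks, and to most single tasks that are noiseless. For discrete actions we also bound the interventional error by a constant times the observational error, which gives finite-sample guarantees for planning from action-free data.

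## 1 Introduction

World models are learned so that an agent can ask what would happen if it acted differently (Ha & Schmidhuber, 2018). Most recorded behavior is video, in which the actions are missing. Latent action models infer them from consecutive frames (Edwards et al., 2019; Schmidt & Jiang, 2024; Bruce et al., 2024).

An inferred action need not be something the agent can choose. If a ball swerves, a model may credit the player or the wind and fit the video equally well. It may also use one code for "left" in one state and for "right" in another. Such models predict the same recordings and recommend different plans, so more video does not help. Exogenous noise is a documented obstacle in both theory and practice (Misra et al., 2024; Nikulin et al., 2025; Lee et al., 2026).

Existing guarantees remove the noise or vary the policy. Lachapelle (2025) identifies discrete actions when transitions are deterministic and injective in the action. Schur (2026) shows that stochastic transitions under one policy do not identify actions. He recovers a known number $k$ of actions from at least $k$ tagged demonstrators whose policies are sufficiently scattered. Levine et al. (2025) also compare different agents, in order to recover controllable states.

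Zheng et al. (2026) bring a different signal to the problem. They treat tasks as observed colliders of hidden actions, and study which time steps and state variables are relevant to each task. Every path from a state to a task in their graph passes through an action, yet the actions remain unidentified. Their results describe what a specialist should attend to, and leave open what it can do. This raises the question:

<p align="center"><i>Can a spectator who sees only the video and the task outcomes recover the actions and their effects?</i></p>

**Contributions.** We give an exact answer in terms of the structure linking time steps to tasks (*Section 3*). A step that serves at most one noisy task is never identifiable. A step that serves two is generically identifiable, with one unknown policy, stochastic dynamics and an unknown action space. If every step is shared, the entire controlled world model is identified. We prove the positive result for discrete and for continuous actions, and show that one noiseless task is usually enough. We then prove a linear stability bound and derive finite-sample planning guarantees (*Section 4*). To our knowledge, these are the first results that identify latent actions and stochastic dynamics from outcome labels.

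## 2 Preliminaries

We use the generative process of Zheng et al. (2026). States $s_1,\dots,s_{T+1}$ produce observations $o_t=f_t(s_t)$ through unknown invertible maps. We can therefore write every mechanism in terms of $o_t$, which ranges over a Polish space $\mathcal O_t$. Actions lie in a compact metric space $\mathcal A$ with at least two points. Task $i\in[M]$ has a set of relevant steps $T_i\subseteq[T]$ and a Lipschitz success function $R_i$:

$$a_t\sim\pi_t(\cdot\mid o_t),\qquad o_{t+1}\sim P_t(\cdot\mid o_t,a_t),\qquad g_i\sim\mathrm{Bernoulli}\big(R_i(a_{T_i})\big).\tag{1}$$

All noises are independent, and only $(o,g)$ is observed. A step is *shared* if it belongs to at least two of the sets $T_i$. We write $S$ for the set of shared steps.

The *inverse dynamics* $q_t(\cdot\mid o_t,o_{t+1})$ is the law of $a_t$ given the transition. Given the whole video $o$, the actions are independent with these laws. Conversely, any Markov chain on observations and any kernels $q_t$ define a policy and dynamics, by disintegration. Put

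$$Qf(o)=\int f\,d\textstyle\bigotimes_t q_t(\cdot\mid o_t,o_{t+1}),\qquad R_J=\prod_{i\in J}R_i .$$

Then $\mathbb E[\prod_{i\in J}g_i\mid o]=QR_J(o)$.

**Remark 1 (Why should labels help?).** Given the video, two labels are correlated only through actions that affect both. Their covariance therefore measures the uncertainty about the actions that remains after the video is seen.

**Assumption 1 (Band completeness).** The law of $o$ has full support in $\prod_t\mathcal O_t$, and each $q_t$ is weakly continuous. For every $j\in[T+1]$ and every value of $(o_{j-1},o_{j+1})$, the only Lipschitz function $f(a_{j-1},a_j)$ with $Qf=0$ for all $o_j$ is $f=0$.

Here and below, variables whose indices fall outside the horizon are dropped. The true model is assumed to satisfy Assumption 1.

An *estimated model*, marked by hats, is any process of the form (1) that satisfies Assumption 1 and gives $(o,g)$ the true law. It may use any compact metric action spaces $\hat{\mathcal A}_t$, and its tasks may depend on all steps. By continuity,

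$$\hat Q\hat R_J=QR_J\quad\text{everywhere, for all }J\subseteq[M].\tag{2}$$

**Definition 1 (Identifiable actions).** A set of steps $E$ is *identifiable* if every estimated model admits continuous maps $h_t:\hat{\mathcal A}_t\to\mathcal A$, $t\in E$, such that:

- (a) $\big(o,g,(h_t(\hat a_t))_{t\in E}\big)$ has the law of $\big(o,g,(a_t)_{t\in E}\big)$;
- (b) $h_t(\hat a)=h_t(\hat a')$ if and only if replacing $\hat a$ by $\hat a'$ at step $t$ never changes any $\hat R_i$.

The maps $h_t$ do not depend on the state. They are onto, since by completeness no proper closed subset of $\mathcal A$ carries all the laws $q_t$. Part (b) gives a recipe: fit any complete generalist model, then merge the latent actions that no task distinguishes. What remains is the true action space, up to relabeling.

**Discussion on Assumptions.** Completeness is the usual nonparametric rank condition (Newey & Powell, 2003; Hu & Schennach, 2008). Here it asks that a frame carry some information about the actions on either side of it. With $k$ actions, it says that $k^2$ functions of $o_j$ are linearly independent. The actions may remain highly uncertain at every transition.

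For example, let $\mathcal A\subset\mathbb R^d$ and $q_t(da\mid x,y)\propto e^{\langle\eta_t(x,y),a\rangle}\nu(da)$, with $\nu$ of full support. By uniqueness of Laplace transforms, completeness holds whenever $o_j\mapsto(\eta_{j-1},\eta_j)$ covers an open set. This includes almost every linear-Gaussian system with a log-linear policy and state dimension at least $2d$. Adding an independent distractor process leaves $q_t$ unchanged.

## 3 Learning Latent Actions

### 3.1 Ambiguity with a Single Task

We begin with what one task cannot do.

**Proposition 1.** *Suppose all $R_i$ take values in $(0,1)$ and step $t$ is not shared. Then there is a continuum of estimated models, with the true action space and task structure, for which no measurable $h_t$ satisfies (a).*

**Proof Sketch.** Blur the inverse dynamics at step $t$ and sharpen the one task that uses it. The two changes cancel (Appendix A.2).

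**Implication.** Sharpening generally raises $\max R_i$. With one task, a spectator cannot even determine how often the best possible agent would succeed.

### 3.2 From One Task to Two

Our main result shows that a second task removes every ambiguity.

**Theorem 1.** *Let $\mathcal A=[k]$ and $|T_i|\ge6$ for all $i$. There is a Lebesgue-null set of task tuples $(R_i)\in\prod_i(0,1)^{[k]^{T_i}}$ outside which the following holds. For all policies and dynamics satisfying Assumption 1, a set of steps is identifiable if and only if each of its steps is shared.*

**Proof Sketch.** We freeze a band of observations and combine the label probabilities linearly over distant frames. This gives state-independent linear maps $A_t$ from functions of the true action to functions of the estimated one. With $A=\bigotimes_tA_t$, the joint law of two labels forces

$$A(R_iR_j)=(AR_i)(AR_j).\tag{3}$$

A dimension count shows that, for almost all tasks, (3) makes $A_t$ preserve all products at each common step. Such a map is composition with a function $h_t$ (Appendix A.3).

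**Implication.** If every step is shared, the law of $(o,a,g)$ is determined up to relabeling. So are the policy, the dynamics, the tasks, and the outcome of any other policy that stays within the support of $\pi$. The exceptional set does not depend on the world, and the learner needs neither $k$ nor the sets $T_i$.

Two tasks that both span the whole trajectory suffice. In that case two bits resolve $k^T$ hidden action sequences. In the segment model of Zheng et al. (2026), the six-step condition is automatic once segments have length three.

### 3.3 Continuous Actions

Call a family of complete inverse dynamics on common action spaces *compact* if every sequence in it has a subsequence that converges weakly, at every transition, to a member.

**Theorem 2.** *Let $\mathcal A=[0,1]^d$ and $|T_i|\ge6$ for all $i$. Let $\mathcal Q$ be any countable union of compact families. There is a dense $G_\delta$ set of task tuples in $\prod_iC^\infty(\mathcal A^{T_i},(0,1))$ for which the following holds. Whenever the true inverse dynamics lies in $\mathcal Q$, the set $S$ is identifiable among estimated models with inverse dynamics in $\mathcal Q$.*

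**Proof Sketch.** For trigonometric polynomial tasks, the argument of Theorem 1 matches the Fourier coefficients of the action laws up to the degree of the polynomials. It follows that the tasks admitting an error of any fixed size form a closed set with empty interior (Appendix A.4).

**Discussion on Assumptions.** The class $\mathcal Q$ can be very large. Suppose the observation spaces are compact, the action spaces are cubes or finite sets, and each $q_t$ is Lipschitz in Wasserstein distance. Let $\kappa(m)$ be the least constant such that, on every band,

$$\|f\|_\infty\le\kappa(m)\sup_{o_j}|Qf|\quad\text{whenever }\operatorname{Lip}(f)\le m\|f\|_\infty .$$

By Arzelà–Ascoli, $\kappa(m)$ is finite for every complete model, and bounding $\kappa$ and the Lipschitz constant gives a compact family. There are countably many computable functions. Hence one class $\mathcal Q$ contains all such models whose ill-posedness $\kappa$ has any computable bound, in all action dimensions at once.

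### 3.4 A Single Noiseless Task

A noiseless task satisfies $R^2=R$, so it can serve as its own second task. Such tasks form a null set, and need a separate argument.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $k\ge2$ and $T\ge7$, all but a fraction $C\exp(-ck^{T-3})$ of the functions $R:[k]^T\to\{0,1\}$ have the following property. If $R$ is the only task, then $[T]$ is identifiable among estimated models whose task is also $\{0,1\}$-valued.*

**Proof Sketch.** An estimated action that mixes two true actions produces more than one bit of entropy per context. A noiseless estimated task can store only one (Appendix A.5).

## 4 Learning to Plan from Finite Samples

Zheng et al. (2026) name the finite-sample regime as an open direction. We address it for the controlled world model. For a possibly history-dependent policy $\rho$, let $\mathbb P^\rho$ be the law of $(o,a,g)$ when $\rho$ replaces $\pi$.

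**Theorem 4.** *In the setting of Theorem 1, suppose every step is shared and the $\mathcal O_t$ are compact. Suppose $\pi_t(a\mid o_t)\ge\pi_{\min}>0$, and the law of $o$ has a density bounded above and away from zero with respect to a product probability measure $\nu=\bigotimes_t\nu_t$. For almost all tasks there is a constant $C$, depending only on the true model, with the following property.*

*Take any model of the form (1) with $k$ actions per step whose law of $(o,g)$ is within total variation $\varepsilon$ of the truth. After its actions are relabeled at each step,*

$$\sup_\rho\ \mathrm{TV}\big(\mathbb P^\rho,\hat{\mathbb P}^\rho\big)\le C\varepsilon .$$

The fitted model need not be complete or continuous.

**Proof Sketch.** On a finite grid of observations, the map from parameters to label moments is injective up to relabeling and has injective derivative. Averaging over random grids gives the bound (Appendix A.6).

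**Corollary 1.** *Under the conditions of Theorem 4, let $\mathcal F$ be a finite class of $k$-action models, one of which has observational error at most $\varepsilon_0$. From $n$ independent labeled videos one can select a model such that, with probability $1-\delta$, the following holds after relabeling. For every $[0,1]$-valued reward of $(o,a,g)$, any policy that is optimal in the selected model has true suboptimality at most*

$$C'\Big(\varepsilon_0+\sqrt{\log(2|\mathcal F|/\delta)/n}\Big),$$

*where $C'$ depends only on the true model.*

*Proof.* The minimum-distance estimate has total variation error at most $3\varepsilon_0+O(\sqrt{\log(2|\mathcal F|/\delta)/n})$ with probability $1-\delta$ (Devroye & Lugosi, 2001, Chapter 6). Apply Theorem 4 to the chosen policy and to any competing policy. ∎

**Implication.** Planning converges at the same rate as predicting the labeled videos. This includes rewards unrelated to the labeled tasks. To execute a plan, one needs only to match the $k$ labels at each step to physical controls.

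## 5 Conclusion and Discussion

Overlap between tasks is exactly what makes hidden actions generically identifiable in model (1). Where tasks overlap, passive data determine the effects of interventions.

The results have limits. They rely on tasks depending on a trajectory only through its actions. Assumption 1 excludes deterministic dynamics and the disconnected boundaries that Zheng et al. (2026) allow. A particular structured task may be exceptional, and we have not shown that six steps are necessary. For continuous actions, genericity is topological and relative to $\mathcal Q$. The constant in Theorem 4 is not explicit and may grow rapidly with $T$. We give no efficient algorithm and no experiments.

## Impact Statement

This work is theoretical. It shows that decisions can be inferred from recordings and coarse outcomes, which bears on the privacy of behavioral data.

# Appendices

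## A Proofs

### A.1 Notation

We write $q_t(f\mid x,y)=\int f\,dq_t(\cdot\mid x,y)$. "Completeness at $j$" refers to the band in Assumption 1 in which $o_j$ varies. In finite dimensions, *generic* means outside a proper algebraic subset.

Let $U$ be a finite-dimensional space of Lipschitz functions on $\mathcal A$ with $1\in U$. Let $U^0$ be the constants, let $U^1=U$, and let $U^2$ be the span of products of two elements of $U$. Put $v=\dim U$ and $w=\dim U^2$, and assume

$$v\ge2,\qquad v^3>(3v+1)(w-1).\tag{4}$$

If each $R_i$ lies in $U^{\otimes T_i}$ and $|J|\le2$, then $R_J\in\bigotimes_tU^{m_J(t)}$, where $m_J(t)$ counts the $i\in J$ with $t\in T_i$.

Let $V_t\ni1$ be finite-dimensional spaces of Lipschitz functions. We call $F\in\bigotimes_tV_t$ *rich* if, for every set $W$ of at most three steps, the slices $F(\cdot,a_{-W})$ span $\bigotimes_{t\in W}V_t$.

**Peeling.** Freeze $o_l$ and $o_{r+1}$, where $l\le r$. Let $f$ be a Lipschitz function of the actions outside $\{l,\dots,r\}$. If $Qf=0$ for all values of the observations before $o_l$ and after $o_{r+1}$, then $f=0$.

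To see this, vary $o_{T+1}$. By completeness, the integral over the other actions vanishes for each fixed $a_T$. Next vary $o_T$ to fix $a_{T-1}$, and continue down to $a_{r+1}$. Then do the same from $o_1$ upward. Peeling from one end through all steps shows that $Q$ is injective on Lipschitz functions.

### A.2 Proof of Proposition 1

Fix a probability measure $\nu$ on $\mathcal A$, and let $\nu f$ denote integration over $a_t$. For $\epsilon\in(0,1)$, the operator $Bf=(1-\epsilon)f+\epsilon\nu f$ has inverse $B^{-1}f=(f-\epsilon\nu f)/(1-\epsilon)$. Keep the law of $o$ and the kernels at the other steps, and set

$$\hat q_t=(1-\epsilon)q_t+\epsilon\nu,\qquad\hat R_i=B^{-1}R_i .$$

For small $\epsilon$ the new tasks take values in $(0,1)$. Since $\hat Q=QB$, the new model is complete. At most one $R_i$ depends on $a_t$, so $B\hat R_J=R_J$ for every $J$. The law of $(o,g)$ is therefore unchanged.

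If (a) held, $h_t$ would push $\hat q_t$ to $q_t$ at almost every transition. By completeness and continuity, $q_t$ differs at two such transitions. The total variation distance between the two values of $\hat q_t$ is $1-\epsilon$ times that between the two values of $q_t$. A pushforward cannot increase this distance, which is a contradiction. ∎

### A.3 Proof of Theorem 1

The lemmas below use only completeness and the identities (2). They do not involve the law of $o$.

**Lemma 1 (Richness).** *If $|T_i|\ge6$ for all $i$, then for generic $R_i\in U^{\otimes T_i}$, every $R_J$ with $1\le|J|\le2$ is rich.*

*Proof.* For each $(W,J)$, the requirement is that a matrix with polynomial entries has full row rank, so one example suffices. Take a basis $(u_\alpha)$ of $U$ and put $K(x,y)=\sum_\alpha u_\alpha(x)u_\alpha(y)$. We give each $t\in W\cap T_i$ a partner $p_i(t)\in T_i\setminus W$ and set

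$$R_i=\prod_{t\in W\cap T_i}K(a_t,a_{p_i(t)}).$$

For $J=\{i\}$, choose any distinct partners. For $J=\{i,j\}$, let $m=|(T_i\cap T_j)\setminus W|$. Give $\min(m,|W|)$ steps of $W$ distinct partners in this set, to be used by both tasks. If steps remain, there are at most $3-m$ of them. Each task has at least $3-m$ steps outside both $W$ and the other task, and we use these as distinct partners.

Now $R_J$ is a product of factors in disjoint variables, each of the form $K(x,y)$, $K(x,y)K(x,z)$ or $K(x,y)^2$. As functions of $x$, the slices of the first two span $U$ and $U^2$. For the third, let $\lambda$ be a functional on $U^2$ that kills every slice. Then $0=(\lambda\otimes\lambda)K^2=\sum_{\alpha,\beta}\lambda(u_\alpha u_\beta)^2$, so $\lambda=0$. ∎

**Lemma 2 (Transfer).** *Let $F$ be rich, let $\hat F$ be Lipschitz, and suppose $\hat Q\hat F=QF$. Take an interval $W=\{l,\dots,r\}$ of at most three steps, and freeze $o_l$ and $o_{r+1}$. For every $\varphi\in\bigotimes_{t\in W}V_t$ there is a Lipschitz $\hat\varphi(\hat a_W)$ with $\hat Q\hat\varphi=Q\varphi$ for all $o_{l+1},\dots,o_r$. Only the true model needs to be complete.*

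*Proof.* The measures $\mu=\bigotimes_{t\notin W}q_t$ do not depend on $o_{l+1},\dots,o_r$. By peeling, they span the dual of $\bigotimes_{t\notin W}V_t$ as the outer observations vary. By richness, there are finitely many choices of the outer observations and real coefficients $c_m$ with $\sum_mc_m\int F\,d\mu_m=\varphi$. Use the same observations and coefficients to define $\hat\varphi=\sum_mc_m\int\hat F\,d\hat\mu_m$. ∎

**Lemma 3 (State-independent linear maps).** *Suppose in addition that both models are complete. For each $t$ and $f\in V_t$ there is a unique Lipschitz function $A_tf$ on $\hat{\mathcal A}_t$ with*

$$\hat q_t(A_tf\mid x,y)=q_t(f\mid x,y)\quad\text{for all }x,y.\tag{5}$$

*The map $A_t$ is linear and injective, $A_t1=1$, and $\hat F=(\bigotimes_tA_t)F$.*

*Proof.* We apply Lemma 2 to $\varphi=f(a_t)$ on three intervals.

*Left interval.* Take $\{t-2,t-1,t\}$ with $o_{t+1}=y$ frozen, and call the resulting function $\hat\psi$. The mean $\hat Q\hat\psi=q_t(f\mid o_t,y)$ does not depend on $o_{t-1}$. Completeness at $t-1$ gives, for each $x$,

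$$\int\hat\psi(\hat a_{t-2},\hat a_{t-1},\cdot)\,d\hat q_t(\cdot\mid x,y)=q_t(f\mid x,y)\quad\text{for all }\hat a_{t-2},\hat a_{t-1}.$$

Fixing these two arguments yields a function $\alpha_y(\hat a_t)$ with $\hat q_t(\alpha_y\mid x,y)=q_t(f\mid x,y)$ for all $x$.

*Right interval.* In the same way, $\{t,t+1,t+2\}$ yields for each $x$ a function $\beta_x(\hat a_t)$ with $\hat q_t(\beta_x\mid x,y)=q_t(f\mid x,y)$ for all $y$.

*Central interval.* The interval $\{t-1,t,t+1\}$ yields a single function $\hat\varphi(\hat a_{t-1},\hat a_t,\hat a_{t+1})$ with

$$\hat Q\hat\varphi=q_t(f\mid x,y)\quad\text{for all }(o_t,o_{t+1})=(x,y).\tag{6}$$

Fix $y$ and vary $x$. Completeness at $t$ gives $\int\hat\varphi(\hat a_{t-1},\hat a_t,\cdot)\,d\hat q_{t+1}=\alpha_y(\hat a_t)$. The right side does not involve $\hat a_{t-1}$, so (6) remains true when we fix $\hat a_{t-1}$ at one value in $\hat\varphi$.

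Now fix $x$ and vary $y$. Completeness at $t+1$ shows that this reduced $\hat\varphi$ equals $\beta_x(\hat a_t)$. It is thus a function of $\hat a_t$ alone, and (6) becomes (5). For $t=1$ or $t=T$, the argument on the missing side is not needed.

Uniqueness follows from completeness of $\hat q$, and it implies linearity and $A_t1=1$. Injectivity follows from completeness of $q$. Finally, $\hat F$ and $(\bigotimes_tA_t)F$ have the same image under the injective map $\hat Q$. ∎

Equation (5) does not mention $F$. The maps obtained from $R_i$, $R_j$ and $R_iR_j$ therefore agree on their common domains. This proves (3).

**Lemma 4 (Rigidity).** *Assume (4), $i\ne j$ and $|T_i|,|T_j|\ge6$. For generic $(R_i,R_j)$, any injective linear maps $A_t$ with $A_t1=1$ that satisfy (3) also satisfy*

$$A_t(ff')=(A_tf)(A_tf')\qquad\text{for all }t\in T_i\cap T_j\text{ and }f,f'\in U .$$

*Proof.* Let $E=T_i\cap T_j$, $b=|E|$ and $A_E=\bigotimes_{t\in E}A_t$. Each step outside $E$ occurs in at most one of the two tasks. Its map therefore factors out of both sides of (3), and cancels by injectivity. Hence

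$$A_E(XY)=(A_EX)(A_EY)\tag{7}$$

for every slice $X\in U^{\otimes E}$ of $R_i$ and every slice $Y\in U^{\otimes E}$ of $R_j$.

If $b\le3$, these slices span $U^{\otimes E}$ by Lemma 1. By bilinearity we may take $X=f(a_t)$ and $Y=f'(a_t)$, which proves the claim.

Now let $b\ge4$, and fix the actions outside $E$. The map $(R_i,R_j)\mapsto(X,Y)$ is linear and onto, so it suffices to treat generic $(X,Y)$.

*A witness of failure.* Each estimated action $\hat a$ at a step $r\in E$ defines a functional $f\mapsto(A_rf)(\hat a)$ on $U^2$ that sends $1$ to $1$. Suppose one such functional $\ell$, at step $t$, is not multiplicative on $U\times U$. At each other step of $E$, injectivity provides $v$ such functionals that restrict to a basis of $U^*$. Call the whole list of functionals a *witness*. For each $t$, the witnesses form a semialgebraic set of dimension at most

$$p=\big((b-1)v+1\big)(w-1).$$

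Choosing one functional at each step other than $t$ gives $N=v^{b-1}$ product functionals $\ell_\gamma$. With $L_\gamma=\ell\otimes\ell_\gamma$, equation (7) implies

$$\Theta_\gamma(X,Y):=L_\gamma(X)L_\gamma(Y)-L_\gamma(XY)=0\quad\text{for all }\gamma.\tag{8}$$

*Each witness imposes codimension $N$.* Subtracting constants and rescaling, we find $f_0,f_0'\in U$ with $\ell(f_0)=\ell(f_0')=0$ and $\ell(f_0f_0')=1$. Put $f=1+f_0$ and $f'=1-f_0'$. Then $\ell(f)=\ell(f')=1$ and $\ell(ff')=0$.

For $x\in U^{\otimes(E\setminus\{t\})}$, the numbers $x_\gamma=\ell_\gamma(x)$ are linear coordinates, and

$$\Theta_\gamma(f\otimes x,\ f'\otimes y)=x_\gamma y_\gamma .$$

On any translate of the $2N$-dimensional space $\{(f\otimes x,f'\otimes y)\}$, the system (8) therefore reads

$$x_\gamma y_\gamma+(\text{terms of degree at most one})=0\quad\text{for all }\gamma .$$

The leading forms $x_\gamma y_\gamma$ vanish together on a finite union of $N$-dimensional subspaces. So the projective closure of the complex solution set meets the hyperplane at infinity in dimension at most $N-1$, and the solution set has dimension at most $N$. This holds on every translate. Hence, for a fixed witness, the solutions $(X,Y)$ of (8) have codimension at least $N$.

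*Counting.* The triples $(\text{witness},X,Y)$ that satisfy (8) form a semialgebraic set of dimension at most $p+2v^b-N$. For $b=4$, condition (4) says that $N>p$. Increasing $b$ by one multiplies $N$ by at least $2$ and $p$ by less than $2$, so $N>p$ for all $b\ge4$. The pairs $(X,Y)$ that admit a witness thus have dimension below $2v^b$, and lie in a proper algebraic subset. ∎

**Proof of Theorem 1.** Necessity is Proposition 1. For sufficiency, let $U$ be the space of all functions on $[k]$. Then $v=w=k$, and (4) holds because

$$k^3-(3k+1)(k-1)=k(k-1)(k-2)+1>0 .$$

Take tasks that are generic for Lemmas 1 and 4. For $t\in S$, each functional $f\mapsto(A_tf)(\hat a)$ is multiplicative and sends $1$ to $1$, so it is evaluation at a point $h_t(\hat a)\in[k]$. Thus $A_tf=f\circ h_t$. The map $h_t$ is continuous because each $A_tf$ is, and it is onto because $A_t$ is injective. By (5), it pushes $\hat q_t$ to $q_t$.

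Each step outside $S$ belongs to at most one task. Given $(o,a_S)$, the labels are therefore independent, with means

$$\bar R_i(a_S;o)=\int R_i\,d\textstyle\bigotimes_{t\notin S}q_t .\tag{9}$$

Since $\hat R_i=AR_i$, the estimated labels are likewise independent given $(o,\hat a_S)$. By (5), their means are $\bar R_i(h(\hat a_S);o)$. This proves (a).

For (b), note that $\hat R_i(\hat a,\cdot)$ is the image of $R_i(h_t(\hat a),\cdot)$ under the injective map $\bigotimes_{r\ne t}A_r$. For $t\in T_i$, richness makes the $k$ functions $R_i(a,\cdot)$ distinct. ∎

### A.4 Proof of Theorem 2

**A discrepancy.** Fix a dense sequence of videos $o^{(1)},o^{(2)},\dots$. For $t\in S$, define the *profile* of an action by

$$e_t(a)=\Big(\int R_i(a,\cdot)\,d\textstyle\bigotimes_{r\ne t}q_r\big(\cdot\mid o^{(m)}_r,o^{(m)}_{r+1}\big)\Big)_{i,m}\in H=[0,1]^{[M]\times\mathbb N}.$$

Give $H$ the metric $\sum_{i,m}2^{-m}|x_{im}-y_{im}|$. The map $e_t$ is Lipschitz. By continuity and the injectivity of $Q$, two actions have the same profile exactly when no task distinguishes them.

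Let $\mu_o$ be the law of $(g,(e_t(a_t))_{t\in S})$ given $o$. Define $\hat e_t$ and $\hat\mu_o$ in the same way, and put

$$\Delta=\sum_m2^{-m}\,W_1\big(\mu_{o^{(m)}},\hat\mu_{o^{(m)}}\big),$$

where $W_1$ is the Wasserstein distance.

**Bad sets are closed.** Fix two compact families $\mathcal K,\hat{\mathcal K}$ from the union defining $\mathcal Q$, the first on the true action space, and an integer $L\ge1$. Let $\mathcal B$ be the set of smooth task tuples for which some $q\in\mathcal K$, $\hat q\in\hat{\mathcal K}$ and $L$-Lipschitz tasks $\hat R_i$ satisfy (2) and $\Delta\ge1/L$.

Along a convergent sequence in $\mathcal B$, pass to a subsequence on which the kernels converge weakly and, by Arzelà–Ascoli, the $\hat R_i$ converge uniformly. Then (2) passes to the limit. The profiles converge pointwise with bounded Lipschitz constants, hence uniformly, so $\Delta$ also passes to the limit. Thus $\mathcal B$ is closed.

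**Bad sets have empty interior.** View $[0,1]^d$ inside the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $U_D$ consist of the trigonometric polynomials of degree at most $D$ in each coordinate. They are determined by their restrictions to the cube. Here $v=(2D+1)^d$ and $w\le2^dv$, so (4) holds for large $D$.

Given smooth tasks, extend them to smooth $(0,1)$-valued functions on products of tori. Truncate their Fourier series at degree $D$, and perturb slightly to make the result generic for Lemmas 1 and 4. We obtain tuples $R^D$ that converge in $C^\infty$ to the extended tasks. For large $D$ they are $(0,1)$-valued, with Lipschitz constants on the torus bounded independently of $D$.

Suppose $R^D$ satisfies (2) with complete $q$ and $\hat q$, and let $t\in S$. By Lemma 4, the functions $A_t\cos a^{(j)}$ and $A_t\sin a^{(j)}$ have squares summing to $1$, for each coordinate $j$. They define a continuous map $h_t:\hat{\mathcal A}_t\to\mathbb T^d$. Multiplicativity and induction on the degree give $A_tf=f\circ h_t$ for all $f\in U_D$.

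By (5), the pushforward of $\hat q_t$ under $h_t$ has the same Fourier coefficients as $q_t$ up to degree $D$. Fejér means approximate all 1-Lipschitz functions uniformly. The two measures are therefore within $W_1$-distance $\delta_D$, where $\delta_D\to0$ depends only on $D$ and $d$.

Moreover, $\hat R_i=AR_i^D$ and (5) give $\hat e_t=e_t\circ h_t$, with $e_t$ extended to the torus by its defining formula. As in (9), the estimated labels are conditionally independent with means $\bar R^D_i(h(\hat a_S);o)$. So $\mu_o$ and $\hat\mu_o$ arise by applying one Markov kernel to two laws on $(\mathbb T^d)^S$ at distance at most $|S|\delta_D$. This kernel is $W_1$-Lipschitz, uniformly in $D$, $o$ and $q$.

Hence $\Delta=O(\delta_D)$, and $R^D\notin\mathcal B$ for large $D$. So $\mathcal B$ has empty interior.

**Conclusion.** For $t\in S$ and $L\ge1$, consider the task tuples that distinguish all pairs of actions at step $t$ at distance at least $1/L$. This set is open by compactness. It is dense because it contains the rich tuples $R^D$. Intersect these sets with the complements of the countably many sets $\mathcal B$. By Baire's theorem, the result is a dense $G_\delta$.

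For tasks in this set, each $e_t$ is a homeomorphism onto its image, and every estimated model from $\mathcal Q$ has $\Delta=0$. By continuity, $\mu_o=\hat\mu_o$ for all $o$.

The closed set $\hat e_t^{-1}(e_t(\mathcal A))$ then has full $\hat q_t$-measure at every transition. The distance to this set is a Lipschitz function with conditional mean zero, so it vanishes by completeness. Therefore $h_t=e_t^{-1}\circ\hat e_t$ is defined and continuous on all of $\hat{\mathcal A}_t$. Part (a) follows from $\mu_o=\hat\mu_o$. Part (b) holds because $h_t$ and $\hat e_t$ have the same fibers. ∎

### A.5 Proof of Theorem 3

We use two known facts.

- The number of zero patterns of $m$ polynomials of degree at most $D$ in $p$ variables is at most $\binom{mD+p}{p}\le(mD+1)^p$ (Rónyai et al., 2001).
- A weighted sum of independent uniform signs, with at least four nonzero weights, takes any given value with probability at most $3/8$ (Erdős, 1945).

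Choose $R$ uniformly at random.

**Richness.** For a set of three steps, richness asks that a random $k^3\times k^{T-3}$ matrix of zeros and ones have independent rows. A subspace of dimension $m$ contains at most $2^m$ such rows, so this fails with probability at most $2^{k^3-k^{T-3}}$. The condition for smaller sets follows by further slicing.

When $R$ is rich, Lemma 3 gives $\hat R=AR$. If every functional $f\mapsto(A_tf)(\hat a)$ is a point evaluation, then (a) and (b) follow as in Theorem 1.

**Mixed actions.** Otherwise, some such functional $\ell\in\mathbb R^k$, at some step $t$, has at least two nonzero coordinates, since its coordinates sum to $1$. Write $R$ as $N=k^{T-1}$ independent uniform columns $x_\gamma\in\{0,1\}^k$, indexed by the actions at the other steps.

At each step $r\ne t$, choose $k$ estimated actions whose functionals form an invertible matrix, and let $C_r$ be its inverse. The values of $\hat R$ at these actions form a vector $y\in\{0,1\}^N$ with

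$$\ell(x_\gamma)=\big[(\textstyle\bigotimes_{r\ne t}C_r)\,y\big]_\gamma\quad\text{for all }\gamma .\tag{10}$$

For fixed $y$, consider the following polynomials in the entries of $\ell$ and the $C_r$, for all $\gamma$ and all $x,x'\in\{0,1\}^k$:

$$\ell(x)-\ell(x'),\qquad \ell(x)-\big[(\textstyle\bigotimes_rC_r)y\big]_\gamma .$$

They have at most $Z=\big(T(4^k+2^kN)+1\big)^{Tk^2}$ zero patterns. The first group determines the partition of $\{0,1\}^k$ into level sets of $\ell$, so there are at most $Z$ partitions. Under (10), the second group determines the cell that contains each $x_\gamma$. For a given partition, at most $2^NZ$ sequences of cells are therefore compatible with (10).

Two independent uniform columns share a cell with probability at most $3/8$, because $\ell(x)-\ell(x')$ is a sum of signs with at least four nonzero weights. The squared probabilities of all sequences of cells thus sum to at most $(3/8)^N$. By Cauchy–Schwarz, the compatible sequences have total probability at most $\sqrt{Z(3/4)^N}$.

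Summing over steps and partitions, the failure probability is at most

$$T^3\,2^{k^3-k^{T-3}}+TZ^{3/2}(3/4)^{N/2}.$$

For $T\ge7$ we have $k^3\le k^{T-3}/2$. Also $\log Z=O(T^2k^3)$, which is $o(N)$ as $k^T\to\infty$. The stated bound follows. ∎

### A.6 Proof of Theorem 4

Below, $C$ denotes constants that depend only on the true model, and $\|\cdot\|$ is the maximum norm. We take tasks that are generic for Lemmas 1, 4 and 5, and such that each $R_i$ has distinct entries.

**Lemma 5 (Infinitesimal rigidity).** *Let $i\ne j$ and $E=T_i\cap T_j$. For generic $(R_i,R_j)$ the following holds. Let $\dot A=\sum_{t\in E}\dot A_t$, where $\dot A_t$ acts on step $t$ and $\dot A_t1=0$. If*

$$\dot A(R_iR_j)=(\dot AR_i)R_j+R_i(\dot AR_j),\tag{11}$$

*then every $\dot A_t$ is zero.*

*Proof.* Let $B$ range over the group of tuples $(B_t)_{t\in E}$ of invertible matrices with $B_t1=1$. Define

$$\Psi(B,R_i,R_j)=\big(BR_i,\ BR_j,\ B(R_iR_j)\big).$$

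This polynomial map is equivariant, so the rank of its derivative does not depend on $B$. For generic tasks the rank is maximal at $(I,R_i,R_j)$, and hence constant nearby. The fiber through this point is then locally a manifold whose tangent space is the kernel of the derivative.

If $(B,R_i',R_j')$ lies in that fiber, then $R'=B^{-1}R$ and $A=B^{-1}$ satisfies (3). By Lemma 4, each $B_t$ is a permutation matrix. So the fiber is finite and the kernel is zero. A solution of (11) gives the kernel vector $\big((-\dot A_t)_t,\dot AR_i,\dot AR_j\big)$. ∎

**Lemma 6 (Finite grids).** *Let the observation sets be finite, and let $\mathcal K$ be a compact set of complete inverse dynamics. Let $\hat\theta=(\hat q,\hat R)$ range over the polytope of all $k$-action parameters, and put $\Phi(\hat\theta)=(\hat Q\hat R_J)_{|J|\le2}$. Then, for all $q\in\mathcal K$,*

$$\min_\sigma\|\sigma\hat\theta-(q,R)\|\le C_{\mathcal K}\,\|\Phi(\hat\theta)-\Phi(q,R)\|,\tag{12}$$

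*where $\sigma$ ranges over stepwise relabelings.*

*Proof. Injectivity.* Suppose $\Phi(\hat\theta)=\Phi(q,R)$. For a band $W=\{j-1,j\}\cap[T]$, choose a set $J$ of at most two tasks that cover $W$. Lemma 2, applied to $R_J$, shows that the range of the estimated band map contains the range of the true one, which has dimension $k^{|W|}$. Hence $\hat q$ is complete. The proof of Theorem 1 now gives surjections $h_t:[k]\to[k]$, so $\hat\theta$ is a relabeling of $(q,R)$.

*Injective derivative.* Let $(\dot q,\dot R)$ lie in the kernel of $D\Phi$ at $(q,R)$, with $\sum_a\dot q_t(a\mid x,y)=0$. Work over the ring $\mathbb R[\tau]/(\tau^2)$, and put $\hat q=q+\tau\dot q$ and $\hat R=R+\tau\dot R$. These satisfy (2) for $|J|\le2$.

The proofs of Lemmas 2 and 3 use three properties of the estimated kernels: they act linearly, they have total mass one, and their band maps are injective. All three hold here, since a matrix over this ring is injective when its real part is. We obtain $A_t=I+\tau\dot A_t$ with $\dot A_t1=0$, satisfying (3), (5) and $\hat R_i=AR_i$.

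The coefficient of $\tau$ in (3) is (11), because the terms from steps outside $T_i\cap T_j$ cancel. Every step is shared, so Lemma 5 gives $\dot A_t=0$ for all $t$. Thus $\dot q=0$ and $\dot R=0$.

*Compactness.* Suppose no constant works in (12), and take a sequence along which the ratio of the two norms diverges. By injectivity, after passing to a subsequence and relabeling, both parameters converge to the same point $(q,R)$ with $q\in\mathcal K$. Their normalized differences accumulate at a nonzero vector in the kernel of $D\Phi$, which is a contradiction. ∎

**Proof of Theorem 4.** Fix everywhere-defined versions of the kernels $\hat q_t$. Under the true law of $o$, we have $\mathbb E|\hat Q\hat R_J-QR_J|\le4\varepsilon$. The lower bound on the density gives

$$\mathbb E_\nu|\hat Q\hat R_J-QR_J|\le C\varepsilon.\tag{13}$$

*Random grids.* For each value of $(o_{j-1},o_{j+1})$, completeness is witnessed by a nonzero determinant at finitely many values of $o_j$. This determinant stays nonzero under small changes of all the points. By compactness, there is a finite list of closed balls in $\mathcal O_j$ such that any choice of one point per ball witnesses completeness for all $(o_{j-1},o_{j+1})$. The balls have positive $\nu_j$-measure by full support.

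Form a list $G_j$ by drawing one point from $\nu_j$ conditioned on each ball, and one extra point from $\nu_j$, all independently. The restrictions of $q$ to the possible grids $G=\prod_jG_j$ form a compact set of complete kernels, so (12) holds with one constant. Each trajectory in the grid has law at most $C\nu$. By (13), the right side of (12) has expectation at most $C\varepsilon$.

*One relabeling.* Let $\sigma$ minimize $\|\sigma\hat R-R\|$. This choice does not depend on the grid. Since each $R_i$ has distinct entries, different relabelings of $R$ are at distance at least some $\zeta>0$. If the minimizer in (12) differs from $\sigma$, the left side of (12) is at least $\zeta/2$. All parameters lie in $[0,1]$, so (12) holds for the fixed $\sigma$ with a larger constant.

Relabel by $\sigma$, evaluate at the extra points, and take expectations:

$$\|\hat R-R\|+\sum_t\mathbb E_\nu\|\hat q_t-q_t\|\le C\varepsilon .$$

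With the upper bound on the density, the two laws of $(o,a,g)$ are within total variation $C\varepsilon$.

*Other policies.* It follows that

$$\mathbb E\,\mathrm{TV}\big(P_t(\cdot\mid o_t,a_t),\hat P_t(\cdot\mid o_t,a_t)\big)\le C\varepsilon$$

under the true model and the policy $\pi$. Under any policy $\rho$, this expectation is at most $\pi_{\min}^{-T}$ times larger. Run $\rho$ in both models, and couple the initial observation, each transition and each label maximally. The probability of any disagreement is at most $C\varepsilon$. ∎

## B Supplementary Discussions

### B.1 Further Comparison with Related Works

**Task-relevant representations.** The collider model and the device of freezing a band of states come from Zheng et al. (2026). We use none of their theorems. They study which variables are relevant, while our results recover the hidden actions and the mechanisms that involve them.

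**Latent actions.** Unlike Lachapelle (2025), we allow the action to be uncertain given the transition. Unlike Schur (2026), we need one policy, no scattering condition, no minimum-volume selection and, for identifiability, no knowledge of the number of actions. The identifiability theorems in both works concern discrete actions at the population level. The assumptions are not nested, since we require outcome labels and band completeness.

**Three-view identifiability.** When two tasks overlap in at most three steps, their other steps act as rich views of the overlap. This case of Lemma 4 follows the classical idea of Kruskal (1977), Hu & Schennach (2008) and Allman et al. (2009). That idea fails when both tasks involve the same steps, because with two binary views Kruskal's condition permits only two latent classes. Gu (2022) goes beyond three views for binary latent variables by using their mutual dependence. We use the product structure of the action sequence.

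**Proof techniques.** The codimension step in Lemma 4 is an instance of the fact that geometric rank bounds subrank from above (Kopparty et al., 2020). Slawski et al. (2013) used Littlewood–Offord bounds for the uniqueness of binary matrix factorizations. Theorem 3 must also handle an unknown change of basis at every other step, which is the role of the zero-pattern count.
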